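\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\mathrm e}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dz}{dz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\allowdisplaybreaks

\title{With Bounded Extra Headroom, Local Frequency Containment in
Linearized Grids Costs a Squared Logarithm in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
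\maketitle

\begin{abstract}
This paper determines how much is lost when the frequency of a
transmission system is contained by inverters that have limited power
headroom and do not communicate. The benchmark is any band that some
controller can hold, even a centralized one that knows the network and
the contingency. We use the linearized lossless swing model with
governors and instantaneous inverter actuation. Contingencies are steps
on a set of buses that includes all generator buses or all
grid-following (GFL) buses, and frequency is monitored on this set and at
the GFL buses. We show that a static local filter with a deadband and a
saturation, given $\rho>1$ times the benchmark headroom, holds a band
that is wider by a factor $O(\Lambda+\Lambda^2/(\rho-1))$. Here
$\Lambda$ is the logarithm of the ratio between the horizon and a fast
time scale of the contingency buses. The factor does not otherwise
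depend on the size or topology of the network. Conversely, for any
positive level of measurement error, there are networks monitored at
their GFL buses on which every local controller loses a factor
$\Omega(\Lambda+\Lambda^2/\rho)$. The worst-case loss is therefore of
order $\Lambda^2$ for every fixed $\rho\geq2$, and it falls to order
$\Lambda$ only when $\rho$ is itself of order $\Lambda$.
\end{abstract}

\section{Introduction}

After a loss of generation or a change in demand, the bus frequencies of
a transmission system must stay inside a band until slower controls
restore the balance~\cite{kundur}. Grid-following (GFL) inverters can
inject power quickly enough to help, but only up to the headroom that has
been reserved for them~\cite{tutorial}. The time available is short, so
one would like each inverter to act on its own frequency measurement.

Ajeyemi and Dall'Anese~\cite{source} posed this problem and proposed
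local filters that approximate a centralized control barrier function
(CBF) filter. They bound the distance between the two closed loops. Their
reference controller has unlimited power. When the inverters saturate,
their bound contains the clipping error, which is assumed to be bounded,
and they point out that local clipping does not solve the
power-constrained program. This leaves a basic question open. Suppose
that the installed reserves would suffice to contain the frequency if
they were perfectly coordinated. What can they achieve with no
coordination?

We answer the question for step contingencies in the linearized model.
The comparison is with the best of all power-limited inputs, and not with
a particular centralized design. The loss is governed by the number
$\Lambda$ of octaves between the fastest and slowest relevant time
scales. It is of order $\Lambda$ if the local filters have ample extra
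power, and of order $\Lambda^2$ if they have only a constant factor more.

\emph{Connections to the literature}.
Barrier methods~\cite{ames} have been used to enforce frequency limits
through distributed feedback~\cite{zhang}, online optimization on
differential-algebraic models~\cite{albustami}, and local two-time-scale
filters~\cite{local,source}. These works certify a given design. They do
not compare its band with the narrowest one that the headroom permits.
Nadir formulas and bounds for linear controllers are given
in~\cite{paganini,guo,jiang} under proportionality assumptions on the bus
parameters. In voltage regulation, a broad class of local controllers can
fail on feasible instances because of power limits~\cite{bolognani}.
Worst-case ratios between structured and unconstrained designs were
studied for linear quadratic control in~\cite{langbort}. Granting the
less informed controller extra resources is an idea from online
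scheduling~\cite{speed}.

The filter studied here is a two-slope version of the familiar droop
curve with deadband. What is new is its guarantee, which must account for
the nonlinearity and so cannot come from a modal expansion. The proof
uses the classical comparison of a nonlinear contraction semigroup with
its resolvent~\cite{brezis}, in the spirit of nonlinear
interpolation~\cite{tartar}, followed by dyadic chaining. The lower bound
uses two more classical facts: a bank of oscillators can imitate a
damper~\cite{caldeira}, and the conjugate function of a step has a
logarithmic peak~\cite{zygmund}.

\emph{Contributions}. The paper establishes the following.

\noindent\emph{(c1)} Let $\delta$ be a band that some input can hold. With
$\rho>1$ times the headroom, the local filter holds the band
$\delta(44\Lambda+12\Lambda^2/(\rho-1))$. When the contingencies are at
the generator buses, this protects every bus, for any placement and
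sizes of the inverters. Bus frequencies are derivatives of bus angles;
the frequency-divider approximation~\cite{milano} is not used.

\noindent\emph{(c2)} When contingencies and limits are at the GFL buses,
the order of this bound is optimal for all $\rho\geq2$. The converse
covers nonlinear and dynamic local controllers that know the network. It
requires a measurement error, which can be arbitrarily small.

Section~\ref{sec:model} formulates the problem, and
Section~\ref{sec:filter} introduces the filter.
Sections~\ref{sec:analysis} and~\ref{sec:lower} give the upper and lower
bounds. Section~\ref{sec:conclusion} concludes, and the Appendix contains
the proofs.

\section{Preliminaries and Problem Formulation}
\label{sec:model}

\emph{Notation:} Vector inequalities, absolute values, scalar functions
of vectors, and the product $\circ$ act componentwise. The $k$th unit
vector is $e_k$, and $\one$ is the vector of ones. For $a\geq0$, the
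deadzone is $\dz_a(v):=v-\proj_{[-a,a]}(v)$. Causal convolution is
denoted by $*$.

\subsection{Power Transmission System Model}

We use the linearized lossless model of~\cite{tutorial}. Buses whose
injection is constant are removed by Kron reduction; their frequencies
are convex combinations of the remaining ones~\cite{kron}. The remaining
buses $\cN$ are divided into two nonempty sets, the generator buses $\cG$
and the GFL buses $\cF$. The network is connected and has weighted
Laplacian $\cB$. In deviations from the pre-contingency equilibrium,
\begin{subequations}\label{eq:plant}
\begin{align}
\dot\theta_i&=\omega_i, && i\in\cN,\\
M_i\dot\omega_i&=-D_i\omega_i+r_i\xi_i-(\cB\theta)_i+d_i+z_i,
 && i\in\cN,\label{eq:balance}\\
\tau_i\dot\xi_i&=-\xi_i-\omega_i, && i\in\cG.
\end{align}
\end{subequations}
Here $d_i$ is the power imbalance, $z_i$ is the inverter correction, and
$r_i\xi_i$ is the governor response. For $i\in\cG$, we have
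$M_i,\tau_i>0$ and $D_i,r_i\geq0$. For $i\in\cF$, we have
$M_i=r_i=\tau_i=0$ and $D_i>0$, so that~\eqref{eq:balance} determines
$\omega_i$ algebraically. The state is $x:=\col(\theta,\omega_\cG,\xi)$,
and $x(0)=0$.

\subsection{Problem statement}

Fix a set $\cK\subseteq\cN$ and a size $P>0$. A \emph{contingency} is a
constant vector $d$, applied from $t=0$, that is supported on $\cK$ and
satisfies $\|d\|_1\leq P$. Frequency limits are imposed on the
\emph{monitored} buses $\cM:=\cK\cup\cF$. The headroom is a vector
$\bar z\geq0$ supported on $\cM$. Any of its entries may be zero, and an
inverter may share a monitored bus with a generator. The following is
assumed throughout.

\begin{assumption}\label{ass:K}
Either $\cK\supseteq\cG$ or $\cK\supseteq\cF$. \hfill$\Box$
\end{assumption}

In the first case all buses are monitored. If $\cK=\cF$, the limits apply
only at the GFL buses, as in~\cite{source}.

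\begin{definition}[Attainable band]\label{def:attainable}
A number $\delta>0$ is attainable if, for each $k\in\cK$, there is a
measurable input with $|z(t)|\leq\bar z$ such that the response
of~\eqref{eq:plant} to $d=Pe_k$ satisfies $|\omega_i(t)|\leq\delta$ for
all $i\in\cM$ and $t\geq0$. \hfill$\Box$
\end{definition}

By linearity, such an input then exists for every contingency. It may
depend on the network and on $d$, so the definition includes every
centralized controller that respects the headroom.

A \emph{local controller} assigns to each bus $i$ a causal map from the
measurement $\omega_i+\varepsilon_i$ to $z_i$, where $\varepsilon_i$ is a
measurement error. These maps may depend on the network. We require only
that closing any of the loops yields a solution when bounded measurable
inputs are applied at the other buses. Errors are zero unless stated
otherwise.

\begin{problem}[Price of locality]\label{prob:main}
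Given an attainable band $\delta$ and a ratio $\rho\geq1$, determine how
small $W/\delta$ can be made by a local controller that satisfies
$|z|\leq\rho\bar z$ and keeps $|\omega_i(t)|\leq W$ for all $i\in\cM$,
all $0\leq t\leq T$, and all contingencies. \hfill$\Box$
\end{problem}

The horizon $T$ may be infinite.

\section{Local Filter for Frequency Containment}
\label{sec:filter}

\subsection{Two-Slope Filter}

Let $\rho>1$ and $W>\delta$. Define
\begin{equation}\label{eq:phi}
\phi(v):=\proj_{[-1,1]}\Bigl(\frac2\delta\dz_{\delta/2}(v)\Bigr)
 +\frac{\rho-1}{W}\dz_\delta(v).
\end{equation}
The filter at bus $i$ is
\begin{equation}\label{eq:filter}
z_i=-\bar z_i\proj_{[-\rho,\rho]}\bigl(\phi(\omega_i)\bigr).
\end{equation}
It is idle for $|\omega_i|\leq\delta/2$ and delivers the benchmark
headroom $\bar z_i$ at $|\omega_i|=\delta$. The extra headroom is spread
over the rest of the band. Thus, an inverter that already delivers
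$\bar z_i$ still damps oscillations. Apart from the common numbers
$\delta$, $W$, and $\rho$, each inverter needs only its own headroom and
frequency. No frequency derivative is used.

\subsection{Energy and Time Scales}

We measure states with the energy seminorm
\[
\|x\|^2:=\theta^\top\cB\theta
 +\sum_{i\in\cG}\bigl(M_i\omega_i^2+r_i\tau_i\xi_i^2\bigr)
\]
and write $\langle\cdot,\cdot\rangle$ for its bilinear form. Let
$\bar M_i:=M_i$ for $i\in\cG$ and $\bar M_i:=D_i^2/\cB_{ii}$ for
$i\in\cF$.

\begin{proposition}[Incremental dissipation]\label{prop:energy}
Let $\psi$ be nondecreasing and Lipschitz. With
$z=-\bar z\circ\psi(\omega)$, system~\eqref{eq:plant} is a globally
Lipschitz differential equation $\dot x=f(x)$. If $\Delta$ denotes the
difference of a quantity at two states, then
\begin{align}
\langle\Delta f,\Delta x\rangle&=-\cD_0-\cD_1,\label{eq:diss}\\
|\Delta\omega_i|&\leq\|\Delta x\|/\bar M_i^{1/2},\quad i\in\cN,
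 \label{eq:point}
\end{align}
where $\cD_0:=\sum_i\bigl(D_i(\Delta\omega_i)^2+r_i(\Delta\xi_i)^2\bigr)$
and $\cD_1:=\sum_i\bar z_i\,\Delta\psi(\omega_i)\,\Delta\omega_i$ are
nonnegative. \hfill$\Box$
\end{proposition}

In particular, two closed-loop trajectories never move apart in the
energy seminorm, whatever the gains.

Let $\bar M:=\min_{k\in\cK}\bar M_k$ and $D_\Sigma:=\sum_i(D_i+r_i)$. Let
$X:=\max_{i,j}(e_i-e_j)^\top\cB^\dagger(e_i-e_j)$ be the largest
effective reactance. Define a fast and a slow time scale by
\[
h_0:=\frac{\bar M\delta}{P},\qquad
T_{\rm s}:=\frac{PX}{\delta}+\frac{\sum_i(M_i+r_i\tau_i)}{D_\Sigma}.
\]
The number of octaves to be covered is
\begin{equation}\label{eq:Lambda}
\Lambda:=1+\Bigl\lceil\log_2\max\Bigl\{1,
 \frac{\min\{T,T_{\rm s}\}}{h_0}\Bigr\}\Bigr\rceil .
\end{equation}
It is finite even when $T=\infty$.

\section{Analysis of the Local Filter}
\label{sec:analysis}

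In this section $\delta$ is attainable and $d$ is a contingency. We first
study the trajectory $x(t)$ under the unclipped law
$z=-\bar z\circ\phi(\omega)$. We then show that the outer projection
in~\eqref{eq:filter} is inactive up to time $T$.

\subsection{Bounds at a Single Time Scale}

The benchmark enters through a family of static problems. For $s>0$, let
\[
Y_i(s):=sM_i+D_i+\frac{r_i}{1+\tau_is},\quad
Q_s:=\diag(Y_i(s))+\frac{\cB}{s}.
\]
All $Y_i(s)$ are positive, so $Q_s\succ0$.

\begin{lemma}[Static comparison]\label{lem:static}
Let $\psi$ be odd, continuous, and nondecreasing, with
$\psi(\delta)\geq1$. For every $s>0$ and every contingency $d$, the
equation
\begin{equation}\label{eq:static}
Q_su+\bar z\circ\psi(u)=d
\end{equation}
has a unique solution. It satisfies $\|u\|_\infty\leq3\delta$ and
$u^\top Q_su\leq3P\delta$, and $u\geq0$ if $d\geq0$. Moreover,
$P\leq D_\Sigma\delta+\one^\top\bar z$. \hfill$\Box$
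\end{lemma}

The lemma is used twice. First,~\eqref{eq:static} with $\psi=\phi$ is one
implicit Euler step of the closed loop. This limits the energy that a
contingency can place at any one time scale. For a shift $\sigma\geq0$,
write $\Delta x(t):=x(t+\sigma)-x(t)$, and evaluate $\cD_0,\cD_1$ at these
two states.

\begin{proposition}[State increments]\label{prop:state}
For all $t,\sigma\geq0$,
\begin{equation}\label{eq:shift}
\|\Delta x(t)\|^2+2\int_0^t(\cD_0+\cD_1)=\|x(\sigma)\|^2.
\end{equation}
Moreover, $\|x(\sigma)\|\leq\sigma P/\bar M^{1/2}$, and
\begin{equation}\label{eq:holder}
\|x(\sigma)\|^2\leq24P\delta\min\{\sigma,T_{\rm s}\}.
\end{equation}
\hfill$\Box$
\end{proposition}

Second, the solution of~\eqref{eq:static} for a fictitious contingency at
bus $j$ serves as a test vector. Since $Q_s$ is symmetric, it turns the
energy bound into a bound at that bus.

\begin{proposition}[Frequency increments]\label{prop:freq}
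Let $j\in\cK$, $t,\sigma\geq0$, and $h>0$, with
$h\geq\min\{\sigma,T_{\rm s}\}$. Then,
\begin{equation}\label{eq:A}
\Bigl|\frac1h\int_t^{t+h}\!\!\Delta\omega_j\Bigr|
\leq A:=20\delta+\sqrt{\frac{12W\delta}{\rho-1}}.
\end{equation}
\hfill$\Box$
\end{proposition}

The constant $A$ is the same at every scale, and it grows only as
$W^{1/2}$. This is what allows the scales to be summed within the band
$W$.

\subsection{Containment Under Power Constraints}

\begin{theorem}[Upper bound]\label{thm:upper}
Consider~\eqref{eq:plant} under Assumption~\ref{ass:K}. Let $\delta$ be
attainable, $\rho>1$, and $T\in(0,\infty]$. If
\begin{equation}\label{eq:W}
W\geq\delta\Bigl(44\Lambda+\frac{12\Lambda^2}{\rho-1}\Bigr),
\end{equation}
then, for every contingency, the filter~\eqref{eq:filter} satisfies
$|z|\leq\rho\bar z$ and keeps $|\omega_i(t)|\leq W$ for all $i\in\cM$ and
$0\leq t\leq T$. \hfill$\Box$
\end{theorem}

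Four comments clarify the scope of Theorem~\ref{thm:upper}.

\emph{(i) Equal headroom.} Dividing $P$, $\bar z$, and $\delta$ by $\rho$
preserves attainability and leaves $\Lambda$ unchanged. Hence, with
exactly the benchmark headroom, the filter contains all contingencies of
size $P/\rho$ within $W/\rho$. The fraction $1/\rho$ can be as close to
one as desired.

\emph{(ii) Dependence on the network.} For $\cK=\cG$ and finite $T$,
$\Lambda$ is bounded in terms of $TP/(\delta\min_iM_i)$ alone. The number
of buses, the line parameters, the damping, and the inverter locations
matter only through the benchmark $\delta$.

\emph{(iii) The two cases of Assumption~\ref{ass:K}.} A GFL bus in $\cK$
has no inertia, so attainability requires $D_i\delta+\bar z_i\geq P$
there. For $\cK=\cG$ there is no such requirement. Each inverter may be
much smaller than the contingency and far from it.

\emph{(iv) Constants.} The constants in~\eqref{eq:W} have not been
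optimized. They establish the order of the loss and are too conservative
to serve as a tuning rule.

\subsection{Measurement Errors}

\begin{proposition}[Effect of errors]\label{prop:noise}
Suppose that $\bar z$ is supported on $\cF$ and that~\eqref{eq:filter} is
evaluated at $\omega_i+\varepsilon_i$, with measurable errors
$|\varepsilon_i|\leq\bar\varepsilon$. Then, $\omega_j(t)$ differs from its
error-free value by at most
\[
\bar\varepsilon\Bigl(1+t\Bigl(\frac{2}{\bar M_j}
 \sum_{i\in\cF}\cB_{ii}\Bigr)^{1/2}\Bigr).
\]
\hfill$\Box$
\end{proposition}

This bound does not grow with the headroom or with the droop gains.

\section{Limits of Local Control}
\label{sec:lower}

The next result shows that the term in $\Lambda^2$ is due neither to the
choice of filter nor to the analysis.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ with the following property.
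For every integer $n\geq n_0$, every $\rho\geq1$, and every
$\bar\varepsilon>0$, there is an instance of Problem~\ref{prob:main} with
$\cK=\cF=\{1,2,3,4\}$, $P=1$, $\delta=2$, and $T=2\pi$ such that:

\noindent (a) $\delta$ is attainable, no band below $\delta/2$ is
attainable, and $\Lambda\leq n$;

\noindent (b) for every local controller with $|z|\leq\rho\bar z$, one of
the contingencies $\pm e_1$, with measurement errors of size at most
$\bar\varepsilon$, gives
\[
|\omega_2(T)|\geq c\,\delta\Bigl(n+\frac{n^2}{\rho}\Bigr).
\]
\hfill$\Box$
\end{theorem}

In these instances, only the droop gains and headrooms of buses 3 and 4
depend on $\bar\varepsilon$. By Proposition~\ref{prop:noise}, for small
$\bar\varepsilon$ the filter~\eqref{eq:filter} still holds the band
$W+\delta$ on them. The two theorems therefore apply under the same
measurement errors, and they match up to an absolute constant for all
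$\rho\geq2$.

\subsection{A Network That Focuses a Step}

The construction uses a small absolute constant $\epsilon>0$, a large
integer $L$, and an impedance ratio $1\leq Z\leq\ln^2L$. Below, $C$
denotes absolute constants that do not depend on $\epsilon\leq1$, $L$, or
$Z$. Let $V(y):=\proj_{[0,1]}(2-y)$ and
\[
p_\ell:=V(\ell/L^2)-V(\ell/L),\qquad \ell=0,1,2,\ldots
\]
These weights lie in $[0,1]$. They are positive exactly for
$L<\ell<2L^2$ and equal one for $2L\leq\ell\leq L^2$.

A \emph{bank} joins a first and a second terminal by one path for each
$L<\ell<2L^2$. Path $\ell$ passes through two generators, with inertias
$m_\ell:=\epsilon p_\ell/\ell^2$ and $m_\ell/Z$, in this order. Each has
$D_i=2M_i$ and $r_i=0$. With $J_\ell:=\ell^2+17/16$, the three lines of
the path have susceptances
\[
a_\ell:=m_\ell J_\ell-c_\ell,\quad
c_\ell:=\frac{\ell m_\ell}{2\sqrt Z},\quad
b_\ell:=\frac{m_\ell J_\ell}{Z}-c_\ell,
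\]
again in order. They are positive because $\ell>\sqrt Z$. Define
\begin{align*}
k_1(t)&:=\e^{-t}\cos(t/4)\sum_\ell p_\ell\cos\ell t,\\
k_2(t)&:=\e^{-t}\sin(t/4)\sum_\ell p_\ell\sin\ell t,
\end{align*}
and let $E:=\diag(1,Z^{-1/2})$.

\begin{lemma}[Terminal behavior]\label{lem:bank}
A bank that starts at rest and has terminal angles
$\Theta(t)\in\mathbb R^2$ draws the powers
\[
\gamma\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\Theta
 +\epsilon EH*(E\dot\Theta),\quad
H=\begin{bmatrix}k_1&k_2\\k_2&k_1\end{bmatrix}+R.
\]
Here $0<\gamma\leq C\ln L/\sqrt Z$ and $R$ is symmetric. In
$L^1(0,\infty)$, $\|k_1\|_1\leq C$ and $\|R\|_1\leq C\sqrt{Z/L}$.
\hfill$\Box$
\end{lemma}

The network has three identical banks, with ordered terminals $(1,2)$,
$(3,2)$, and $(1,4)$. Set $D_1=1$, $D_2=1/Z$, $D_3=D_4=D\geq1$, and
$\bar z_1=0$. By Lemma~\ref{lem:bank}, the balances at buses 1 and 2 are
\begin{subequations}\label{eq:ports}
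\begin{align}
d_1={}&\omega_1+\gamma(2\theta_1-\theta_2-\theta_4)
 +2\epsilon H_{11}*\omega_1\nonumber\\
 &+\epsilon Z^{-1/2}H_{12}*(\omega_2+\omega_4),\label{eq:port1}\\
d_2+z_2={}&\frac{\omega_2}{Z}+\gamma(2\theta_2-\theta_1-\theta_3)
 +\frac{2\epsilon}{Z}H_{22}*\omega_2\nonumber\\
 &+\epsilon Z^{-1/2}H_{12}*(\omega_1+\omega_3).\label{eq:port2}
\end{align}
\end{subequations}

\subsection{Size of the Peak}

\begin{lemma}[Focusing]\label{lem:peak}
For each sufficiently small $\epsilon$ there is $c_1\in(0,1)$ such that,
for all large $L$ and all $1\leq Z\leq\ln^2L$, the following holds with
some $\nu>0$ independent of $D$. Every solution of~\eqref{eq:ports} with
$d=e_1$ and $|\omega_3|,|\omega_4|\leq\nu$ on $[0,2\pi]$ satisfies
\begin{equation}\label{eq:peak}
|\omega_2(2\pi)|\geq c_1\sqrt Z\ln L-7Z\sup_{[0,2\pi]}|z_2|.
\end{equation}
\hfill$\Box$
\end{lemma}

A step at bus 1 thus reaches bus 2 with an amplitude of order $\sqrt Z$
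in each octave, and all octaves peak together. The inverter at bus 2 can
offset only an amount of order $\rho Z$. Taking $\sqrt Z$ proportional to
$\ln L/\rho$ leaves a peak of order $\ln^2L/\rho$. A centralized
controller avoids the peak by imposing $\omega_3=-\omega_1$. A local
controller at bus 3 cannot do so, because its large droop gain hides the
sign of the contingency.

\section{Conclusion and Future Work}
\label{sec:conclusion}

For step contingencies in linearized lossless networks under
Assumption~\ref{ass:K}, a static local filter with slightly more headroom
comes within a squared logarithm of the best band that any controller can
hold. In the worst case, and with inexact measurements, no local
controller with a constant headroom ratio has a better order. The lower
bound uses unmonitored generators, and we do not know the exact order
when every bus is monitored. The behavior as $\rho\to1$ is also open, as
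are extensions to successive contingencies, actuation delays, and
nonlinear power flows.

\appendix

\subsection{Proof of Proposition~\ref{prop:energy}}

For $i\in\cF$, let $\Psi_i(v):=D_iv+\bar z_i\psi(v)$.
Then,~\eqref{eq:balance} reads
\begin{equation}\label{eq:Psi}
\Psi_i(\omega_i)=d_i-(\cB\theta)_i.
\end{equation}
The inverse of $\Psi_i$ is Lipschitz with constant $1/D_i$. Hence,
$\omega$ and $f$ are globally Lipschitz functions of $x$. Also,
$D_i|\Delta\omega_i|\leq|(\cB\Delta\theta)_i|
\leq\cB_{ii}^{1/2}\|\Delta x\|$. This proves~\eqref{eq:point} on $\cF$,
and on $\cG$ it is immediate.

The angle component contributes
$\sum_{i\in\cN}\Delta\omega_i(\cB\Delta\theta)_i$ to
$\langle\Delta f,\Delta x\rangle$. Its terms with $i\in\cG$ cancel
against the swing equations, and the products
$r_i\Delta\xi_i\Delta\omega_i$ cancel between the swing and governor
equations. Its terms with $i\in\cF$ equal
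$-\Delta\omega_i\,\Delta\Psi_i(\omega_i)$ by~\eqref{eq:Psi}. What remains
is~\eqref{eq:diss}.

\subsection{Proof of Lemma~\ref{lem:static}}

The left side of~\eqref{eq:static} is the gradient of a strongly convex
function, so the solution exists and is unique. If a vector $v$ has a
positive maximum at $i$, then $(Q_sv)_i\geq Y_i(s)v_i>0$. Applying this
to $u-u'$ gives the comparison principle
\begin{equation}\label{eq:compare}
Q_su+\bar z\circ\psi(u)\leq Q_su'+\bar z\circ\psi(u')
\ \Longrightarrow\ u\leq u'.
\end{equation}
In particular, $d\geq0$ implies $u\geq0$.

Take an input that holds the band $\delta$ for $d$. Along its trajectory,
$\frac12\frac{\mathrm d}{\mathrm dt}\|x\|^2\leq
(d+z)^\top\omega-\sum_{i\in\cF}D_i\omega_i^2$, which is at most a
constant times $1+\|x\|$. All signals therefore grow at most
polynomially and have Laplace transforms at $s$. Put
\[
\tilde u:=s\int_0^\infty\!\e^{-st}\omega(t)\,\mathrm dt,\qquad
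\tilde z:=s\int_0^\infty\!\e^{-st}z(t)\,\mathrm dt.
\]
Transforming~\eqref{eq:plant} gives $Q_s\tilde u=d+\tilde z$, with
$|\tilde z|\leq\bar z$ and $|\tilde u_i|\leq\delta$ on $\cM$. Outside
$\cM$ we have $(Q_s\tilde u)_i=0$, so neither $\tilde u$ nor $-\tilde u$
has a positive maximum there. Thus, $\|\tilde u\|_\infty\leq\delta$.

Let $u':=\tilde u+2\delta\one$. Then, $u'\geq\delta\one$ and
$Q_s\one\geq0$, so
\[
Q_su'+\bar z\circ\psi(u')\geq d+\tilde z+\bar z\geq d.
\]
By~\eqref{eq:compare}, $u\leq u'\leq3\delta\one$. The same argument for
$-d$ gives $u\geq-3\delta\one$. Since $u_i\psi(u_i)\geq0$, we obtain
$u^\top Q_su\leq d^\top u\leq3P\delta$.

Finally, take $d=Pe_k$ and sum the rows of $Q_s\tilde u=d+\tilde z$. This
gives $P\leq\delta\sum_iY_i(s)+\one^\top\bar z$. Let $s\to0$.

\subsection{Proof of Proposition~\ref{prop:state}}

Both $x(\cdot)$ and $x(\cdot+\sigma)$ solve $\dot x=f(x)$, and $x(0)=0$.
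Integrating~\eqref{eq:diss} gives~\eqref{eq:shift}.

For any fixed state $y$,~\eqref{eq:diss} gives
$\frac12\frac{\mathrm d}{\mathrm dt}\|x-y\|^2\leq\|f(y)\|\,\|x-y\|$.
Consequently,
\begin{equation}\label{eq:anchor}
\|x(\sigma)\|\leq2\|y\|+\sigma\|f(y)\|.
\end{equation}
We use three choices of $y$.

\emph{The initial state.} At $y=0$, a generator in $\cK$ has
$\dot\omega_k=d_k/M_k$. A GFL bus in $\cK$ has
$|\dot\theta_k|\leq|d_k|/D_k$. All other components of $f(0)$ vanish.
The triangle inequality gives
$\|f(0)\|\leq\sum_k|d_k|/\bar M_k^{1/2}\leq P/\bar M^{1/2}$.

\emph{An implicit Euler step.} Let $\sigma>0$ and $s:=2/\sigma$. Let $u$
solve~\eqref{eq:static} with $\psi=\phi$. Take $y$ with $\theta=u/s$,
$\omega_\cG=u_\cG$, and $\xi_i=-u_i/(1+\tau_is)$. By~\eqref{eq:static}
and~\eqref{eq:Psi}, the vector of bus frequencies at $y$ is $u$, and
substitution in~\eqref{eq:plant} gives $f(y)=sy$. Since
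$\tau_is/(1+\tau_is)\leq1$, we have
$s\|y\|^2\leq u^\top Q_su\leq3P\delta$. Then,~\eqref{eq:anchor} gives
$\|x(\sigma)\|^2\leq16\|y\|^2\leq24P\delta\sigma$.

\emph{The synchronous steady state.} Let the scalar $\omega^\star$ solve
$D_\Sigma\omega^\star+(\one^\top\bar z)\phi(\omega^\star)=\one^\top d$.
Then, $|\omega^\star|\leq P/D_\Sigma$, and $|\omega^\star|\leq\delta$ by
the last claim of Lemma~\ref{lem:static}. Let
$q_i:=d_i-(D_i+r_i)\omega^\star-\bar z_i\phi(\omega^\star)$. The entries
of $q$ sum to zero, and those of $d-q$ share one sign. The positive and
negative parts of $q$ thus have a common mass of at most $P$. Hence, $q$
is a convex combination of vectors $P(e_i-e_j)$, with $i=j$ allowed, and
$q^\top\cB^\dagger q\leq P^2X$.

Take $y$ with $\theta=\cB^\dagger q$, $\omega_\cG=\omega^\star\one$, and
$\xi=-\omega^\star\one$. Then, $f(y)=\col(\omega^\star\one,0,0)$ has zero
seminorm. Using $(\omega^\star)^2\leq P\delta/D_\Sigma$, we get
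$\|y\|^2\leq P\delta T_{\rm s}$. So
$\|x(\sigma)\|^2\leq4P\delta T_{\rm s}$, which completes the proof
of~\eqref{eq:holder}.

\subsection{Proof of Proposition~\ref{prop:freq}}

Let $[\,\cdot\,]$ denote the average over $[t,t+h]$. Put
$w:=[\Delta\omega]$ and $s:=2/h$. Proposition~\ref{prop:state} gives
\begin{equation}\label{eq:budget}
\sup\|\Delta x\|^2\leq24P\delta h,\qquad
[\cD_0]+[\cD_1]\leq12P\delta .
\end{equation}

\emph{Energy of the average.} The angle and governor equations give
\begin{align*}
w&=\frac{\Delta\theta(t+h)-\Delta\theta(t)}{h},\\
-w_i&=\tau_i\frac{\Delta\xi_i(t+h)-\Delta\xi_i(t)}{h}+[\Delta\xi_i],
\quad i\in\cG.
\end{align*}
By the Cauchy--Schwarz inequality, the second identity implies
\[
\frac{w_i^2}{1+\tau_is}\leq
\frac{\tau_i(\Delta\xi_i(t+h)-\Delta\xi_i(t))^2}{sh^2}
 +[(\Delta\xi_i)^2].
\]
Use the first identity for $w^\top\cB w$, and Jensen's inequality for the
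inertia and damping terms. With~\eqref{eq:budget},
\begin{align*}
w^\top Q_sw&\leq\frac{\|\Delta x(t+h)-\Delta x(t)\|^2}{sh^2}
 +s[\|\Delta x\|^2]+[\cD_0]\\
&\leq(48+48+12)P\delta=108P\delta.
\end{align*}

\emph{Test vector.} Apply Lemma~\ref{lem:static} to the contingency
$Pe_j$, with $\psi(v)=\proj_{[-1,1]}(v/\delta)$. This gives $u\geq0$ and
$y:=\bar z\circ\psi(u)$ with $Pe_j=Q_su+y$ and $0\leq y\leq\bar z$.
Summing the rows shows that $\one^\top y\leq P$. Also,
$|w^\top Q_su|\leq(108\cdot3)^{1/2}P\delta=18P\delta$. Therefore,
\begin{equation}\label{eq:trace}
P|w_j|\leq18P\delta+\sum_iy_i|w_i|.
\end{equation}

\emph{Inverter term.} Let $\zeta_i:=\dz_\delta(\omega_i)$. Since
$|\omega_i-\zeta_i|\leq\delta$, we have
$|w_i|\leq2\delta+[|\Delta\zeta_i|]$. The first term of~\eqref{eq:phi} is
nondecreasing, and $\Delta\zeta_i\Delta\omega_i\geq(\Delta\zeta_i)^2$.
Hence,
\[
\cD_1\geq\frac{\rho-1}{W}\sum_i\bar z_i(\Delta\zeta_i)^2.
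\]
Using $\one^\top y\leq P$, $y\leq\bar z$, and~\eqref{eq:budget},
\begin{align*}
\sum_iy_i|w_i|&\leq2P\delta
 +\Bigl(P\sum_i\bar z_i[(\Delta\zeta_i)^2]\Bigr)^{1/2}\\
&\leq2P\delta+P\sqrt{\frac{12W\delta}{\rho-1}}.
\end{align*}
Substitution in~\eqref{eq:trace} proves~\eqref{eq:A}.

\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{Buses in $\cK$.} Fix $j\in\cK$ and write
$\bar\omega_h(t):=h^{-1}\int_t^{t+h}\omega_j$. By~\eqref{eq:point} and
Proposition~\ref{prop:state}, $\omega_j$ is Lipschitz with constant
$P/\bar M=\delta/h_0$. Thus,
$|\omega_j(t)-\bar\omega_{h_0}(t)|\leq\delta/2$.
Proposition~\ref{prop:freq} with $\sigma=h$ gives
\[
|\bar\omega_{2h}(t)-\bar\omega_h(t)|
=\tfrac12|\bar\omega_h(t+h)-\bar\omega_h(t)|\leq A/2.
\]
Let $h_1:=2^{\Lambda-1}h_0\geq\min\{T,T_{\rm s}\}$. Summing over the
$\Lambda-1$ doublings gives, for all $t\geq0$,
\begin{equation}\label{eq:chain}
|\omega_j(t)-\bar\omega_{h_1}(t)|
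 \leq\tfrac12\bigl(\delta+(\Lambda-1)A\bigr).
\end{equation}
For $t\leq T$, Proposition~\ref{prop:freq} with shift $\sigma=t$ and
window $[0,h_1]$ gives $|\bar\omega_{h_1}(t)-\bar\omega_{h_1}(0)|\leq A$.

If $j\in\cG$, then $\omega_j(0)=0$. If $j\in\cF$,
Definition~\ref{def:attainable} at $t=0$ gives
$P\leq D_j\delta+\bar z_j=\Psi_j(\delta)$, so $|\omega_j(0)|\leq\delta$
by~\eqref{eq:Psi}. Using~\eqref{eq:chain} at times $0$ and $t$, and then
$\sqrt{ab}\leq(a+b)/2$, we obtain
\begin{align*}
|\omega_j(t)|&\leq2\delta+\Lambda A\\
&\leq22\Lambda\delta+\frac W2+\frac{6\Lambda^2\delta}{\rho-1}\leq W.
\end{align*}

\emph{Buses in $\cF\setminus\cK$.} If there are any, then
$\cK\supseteq\cG$ by Assumption~\ref{ass:K}, so all other buses lie in
$\cK$. For $i\in\cF\setminus\cK$, the function
$\Psi_i(\omega_i)=-(\cB\theta)_i$ is continuously differentiable in time
and starts at zero. Let
\[
\Upsilon(t):=\sum_{i\in\cF\setminus\cK}
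 \max\{0,\Psi_i(\omega_i(t))-\Psi_i(W)\},
\]
and let $\mathcal S:=\{i\in\cF\setminus\cK:\omega_i(t)>W\}$. For almost
every $t\leq T$,
\[
\dot\Upsilon=\sum_{i\in\mathcal S}\sum_{l\notin\mathcal S}
 |\cB_{il}|(\omega_l-\omega_i)\leq0,
\]
because $\omega_l\leq W$ for $l\notin\mathcal S$. Hence, $\Upsilon=0$ and
$\omega_i\leq W$. The lower limit follows by symmetry.

\emph{Clipping.} Every bus with $\bar z_i>0$ is monitored, and
$|\phi(v)|\leq\rho$ for $|v|\leq W$. Up to time $T$, the trajectory
therefore also solves the closed loop with~\eqref{eq:filter}. That closed
loop has a unique solution by Proposition~\ref{prop:energy}.

\subsection{Proof of Proposition~\ref{prop:noise}}

Let $\psi:=\proj_{[-\rho,\rho]}(\phi)$. By monotonicity, the solution of
$D_i\omega_i+\bar z_i\psi(\omega_i+\varepsilon_i)=d_i-(\cB\theta)_i$
differs from that of~\eqref{eq:Psi} by at most $\bar\varepsilon$. The
vector field thus changes by $\col(v,0,0)$, where $v$ is supported on
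$\cF$ and $\|v\|_\infty\leq\bar\varepsilon$. We have
$v^\top\cB v\leq2\bar\varepsilon^2\sum_{i\in\cF}\cB_{ii}$.
By~\eqref{eq:diss}, the two states at time $t$ differ by at most
$t\bar\varepsilon(2\sum_{i\in\cF}\cB_{ii})^{1/2}$. The claim follows
from~\eqref{eq:point}, after adding $|v_j|\leq\bar\varepsilon$.

\subsection{Proof of Lemma~\ref{lem:bank}}

Fix a path $\ell$. Let $y\in\mathbb R^2$ collect its generator angles,
each multiplied by the square root of its inertia. Then,
\[
\ddot y+2\dot y+Jy=B\Theta,\qquad
J:=\begin{bmatrix}J_\ell&-\ell/2\\-\ell/2&J_\ell\end{bmatrix},
\]
where
\[
B:=\sqrt{m_\ell}\,E\diag\Bigl(J_\ell-\frac{\ell}{2\sqrt Z},\,
 J_\ell-\frac{\ell\sqrt Z}{2}\Bigr).
\]
The path draws $\diag(a_\ell,b_\ell)\Theta-By$. We use the identity
\[
(s^2+2s+J)^{-1}=J^{-1}-J^{-1}s(s+2)(s^2+2s+J)^{-1}.
\]
The static part $\diag(a_\ell,b_\ell)-BJ^{-1}B$ is the Laplacian of the
three lines in series, whose susceptance lies in $(0,c_\ell]$. Summing
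over $\ell$ gives $0<\gamma\leq\sum_\ell c_\ell\leq C\ln L/\sqrt Z$.

The eigenvalues of $J$ are $1+\lambda_\pm^2$, with
$\lambda_\pm:=\ell\pm1/4$, and the eigenvectors are $(1,\mp1)$. The
remaining part acts on $\dot\Theta$ through the kernel
\[
\sum_\pm\frac{\e^{-t}(\cos\lambda_\pm t+\lambda_\pm^{-1}
 \sin\lambda_\pm t)}{2(1+\lambda_\pm^2)}\,
B\begin{bmatrix}1&\mp1\\\mp1&1\end{bmatrix}B.
\]
Replace $B$ by $\sqrt{m_\ell}\,\ell^2E$ and $1+\lambda_\pm^2$ by
$\ell^2$, and drop the sine terms. The product-to-sum formulas then give
the $\ell$th terms of $k_1$ and $k_2$.

Each entry of the resulting error $R$ is $\e^{-t}$ times a combination of
$\cos(\ell\pm\frac14)t$ and $\sin(\ell\pm\frac14)t$, $\ell>L$, with
coefficients of size at most $C\sqrt Z/\ell$. For each sign, the
functions $\exp(\mathrm i(\ell\pm\frac14)t)$ are orthogonal on every
interval of length $2\pi$. On each such interval, the combination has
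$L^2$ norm at most $C\sqrt{Z/L}$. The factor $\e^{-t}$ then gives the
bound on $\|R\|_1$.

Finally, $\sum_{\ell\in\mathbb Z}V(|\ell|/l)\exp(\mathrm i\ell t)
=2F_{2l}-F_l$, where the Fej\'er kernels $F_l$ are nonnegative and have
mean one~\cite{zygmund}. Taking $l=L^2$ and $l=L$ shows that
$\sum_\ell p_\ell\cos\ell t$ has $L^1$ norm at most $C$ on each period.
Hence, $\|k_1\|_1\leq C$.

\subsection{Proof of Lemma~\ref{lem:peak}}

All norms in this proof are taken on $[0,2\pi]$, unless indicated.

\emph{Estimates for $k_2$.} Summation by parts gives
\[
2\sin\frac t2\sum_\ell p_\ell\sin\ell t
=\sum_\ell(p_{\ell+1}-p_\ell)\cos(\ell+\tfrac12)t.
\]
The differences $p_{\ell+1}-p_\ell$ have absolute sum $2$, and their
squares sum to at most $2/L$. The first fact gives
$|k_2(t)|\leq\min\{2L^2,1/\sin(t/2)\}$. The second, with orthogonality
and $\sin(t/4)\leq\sin(t/2)$ on $[0,\pi]$, gives
$\|k_2\|_{L^1(0,\pi)}\leq CL^{-1/2}$. If two times sum to at most $2\pi$,
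one of them is at most $\pi$. Therefore,
\begin{equation}\label{eq:k2}
\|k_2\|_1\leq C\ln L,\qquad \|k_2*k_2\|_1\leq CL^{-1/2}\ln L.
\end{equation}

Let $K(t):=\int_0^tk_2$, $\chi(t):=\e^{-t}\sin(t/4)$, and
$S(t):=\sum_\ell(p_\ell/\ell)\cos\ell t$. Then,
$\|S\|_2\leq CL^{-1/2}$ and $\|S\|_\infty=S(2\pi)\geq\ln(L/2)$.
Integration by parts gives $K=-\chi S+\int_0^t\dot\chi S$. Consequently,
for large $L$,
\begin{equation}\label{eq:K}
\begin{gathered}
\|K\|_1\leq CL^{-1/2},\qquad \|K\|_\infty\leq S(2\pi)+1,\\
|K(2\pi)|\geq\e^{-2\pi}S(2\pi)-1.
\end{gathered}
\end{equation}

\emph{Operator form.} Consider operators $v\mapsto A_0v+g*v$, with a
matrix $A_0$ and an integrable matrix kernel $g$. The norm
$\|A_0\|_2+\int_0^{2\pi}\|g(t)\|_2\,\mathrm dt$ is complete and
submultiplicative, and it bounds the gain on bounded signals. We identify
kernels with operators. Scalar kernels commute with all these operators.
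Let $\mathcal I$ denote integration, so that $\mathcal Ik_2=K$.

Put $v:=\col(\omega_1,\omega_2/\sqrt Z)$ and multiply~\eqref{eq:port2} by
$\sqrt Z$. Then,~\eqref{eq:ports} becomes
\begin{gather*}
\cT v=q,\qquad \cT:=U+\epsilon k_2\Pi+\epsilon\tilde R,\\
U:=I+2\epsilon k_1+\Gamma\mathcal I,\qquad
\Gamma:=\gamma\begin{bmatrix}2&-\sqrt Z\\-\sqrt Z&2Z\end{bmatrix}\succ0.
\end{gather*}
Here $\Pi$ swaps the two coordinates, and $\tilde R$ is $R$ with its
diagonal doubled. The forcing is $q=\col(1,\sqrt Zz_2)+q'$, where $q'$
contains the terms in $\theta_3,\theta_4,\omega_3,\omega_4$. Choose $\nu$
so small that $\sup\|q'\|_2\leq1/L$.

The inverse of $I+\Gamma\mathcal I$ is $I-\Gamma\e^{-\Gamma t}$. Its norm
is at most $3$, since $\Gamma$ has two positive eigenvalues. For small
$\epsilon$, Neumann series then give $\|U^{-1}\|\leq6$, and the scalar
operator $\mu:=(I+2\epsilon k_1)^{-1}$ satisfies
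$\|\mu-I\|+\|\mu^2-I\|\leq C\epsilon$.

\emph{Approximate inverse.} Let $N:=U^{-1}-\epsilon\mu^2k_2\Pi$.
By~\eqref{eq:k2}, $\|N\|\leq C\ln L$. Multiplying out,
\[
\cT N-I=\epsilon(\Pi k_2U^{-1}-U\mu^2k_2\Pi)
 -\epsilon^2\mu^2k_2^2+\epsilon\tilde RN.
\]
From $Uk_2=\mu^{-1}k_2+\Gamma K$ we obtain
\[
U\mu^2k_2=\mu k_2+\mu^2\Gamma K,\quad
k_2U^{-1}=\mu k_2-\mu U^{-1}\Gamma K.
\]
The terms $\mu k_2\Pi$ cancel. Moreover,
$\|\Gamma\|_2\leq4\gamma Z\leq C\ln^2L$. By~\eqref{eq:k2},~\eqref{eq:K},
and Lemma~\ref{lem:bank}, $\|\cT N-I\|\leq CL^{-1/2}\ln^2L$. The operator
$\cT$ is invertible, since it is the identity plus a Volterra operator
with bounded kernel. For large $L$, it follows that
\[
\|\cT^{-1}-N\|=\|N((\cT N)^{-1}-I)\|\leq CL^{-1/2}\ln^3L\leq1.
\]

\emph{The peak.} The second component of $\mu^2k_2\Pi q$ is
$\mu^2K+\mu^2k_2q_1'$, which does not contain $z_2$. The last term is at
most $C\ln L/L$. The operator $\cT^{-1}+\epsilon\mu^2k_2\Pi$ has norm at
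most $7$. Using~\eqref{eq:K},
\[
|v_2(2\pi)|\geq\epsilon(\e^{-2\pi}-C\epsilon)S(2\pi)-C
 -7\sqrt Z\sup|z_2|.
\]
For small $\epsilon$ and then large $L$, the first two terms together are
at least $c_1\ln L$. Multiplying by $\sqrt Z$ gives~\eqref{eq:peak}.

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $\epsilon$ small enough for Lemma~\ref{lem:peak} and for
$8\epsilon\|H_{ii}\|_{L^1(0,\infty)}\leq1$, $i=1,2$. Let
$L:=2^{\lfloor n/4\rfloor}$. If $14\rho\leq c_1\ln L$, set
$\sqrt Z:=c_1\ln L/(14\rho)$ and $\bar z_2:=1$. Otherwise, set $Z:=1$ and
$\bar z_2:=0$. In both cases, for $|z_2|\leq\rho\bar z_2$, the right side
of~\eqref{eq:peak} is at least
\begin{equation}\label{eq:final}
\max\Bigl\{\frac{c_1\ln L}{2},\ \frac{c_1^2\ln^2L}{28\rho}\Bigr\}.
\end{equation}

\emph{Choice of $D$.} Consider any trajectory with $d=e_1$,
$|z_2|\leq\rho$, and all other corrections zero. It satisfies
\[
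\frac12\frac{\mathrm d}{\mathrm dt}\|x\|^2
\leq\omega_1-\omega_1^2+z_2\omega_2-\frac{\omega_2^2}{Z}
\leq\frac{1+Z\rho^2}{4}.
\]
Thus, $\|x\|$ is bounded on $[0,2\pi]$ independently of $D$. For $i=3,4$,
we have $|\omega_i|\leq\cB_{ii}^{1/2}\|x\|/D$. Fix $D\geq1$ so large that
all such trajectories satisfy
\begin{equation}\label{eq:deaf}
|\omega_3|,|\omega_4|\leq\min\{\nu,\bar\varepsilon/2\}
\quad\text{on }[0,2\pi].
\end{equation}

\emph{Proof of (a).} For $d=e_1$, seek a trajectory with
$\omega_3=-\omega_1$ and $\omega_2=\omega_4=z_2=0$.
Then,~\eqref{eq:port2} holds, and~\eqref{eq:port1} becomes
$\omega_1+2\gamma\theta_1+2\epsilon H_{11}*\omega_1=1$. Equivalently,
\[
\omega_1=\e^{-2\gamma t}
 -2\epsilon(I-2\gamma\e^{-2\gamma t})H_{11}\omega_1,
\]
where the last term is an operator product. On $(0,\infty)$ that operator
has norm at most $4\epsilon\|H_{11}\|_1\leq1/2$. Hence,
$|\omega_1|\leq2$ and $\omega_1$ is integrable, so $\theta_1$ is bounded.
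Define $z_3,z_4$ by the balances at buses 3 and 4. They are bounded
because $H$ is integrable, and they produce this trajectory.

For $d=e_2$ and $\bar z_2=1$, take $z=-d$. For $d=e_2$ and $\bar z_2=0$,
we have $Z=1$, and the preceding argument applies with
$\omega_4=-\omega_2$ and $\omega_1=\omega_3=0$. For $d=e_3$ or $d=e_4$,
take $z=-d$. Choose $\bar z_3,\bar z_4$ large enough for these inputs.
Then, $\delta=2$ is attainable. Since $\bar z_1=0$, the contingency $e_1$
forces $\omega_1(0)=1$, so no band below $1$ is attainable.

At the four GFL buses, $\cB_{ii}\leq CL^2$ and $D_i\geq1/Z$. For large
$L$, this gives $\bar M\geq L^{-3}$ and $\Lambda\leq4\log_2L\leq n$.

\emph{Proof of (b).} Run the local controller with $d=e_1$ and no errors,
and call the signals $\omega^+,z^+$. Next, run the network with $d=-e_1$.
In this run, apply the recorded inputs $z_3^+,z_4^+$ at buses 3 and 4,
and keep the controller at bus 2 in the loop. Call the signals
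$\omega^-,z^-$.

The plant is linear. Half the difference of the two runs is therefore a
trajectory with $d=e_1$, $|z_2|\leq\rho\bar z_2$, and all other
corrections zero. By~\eqref{eq:deaf},
$|\omega_i^+-\omega_i^-|\leq\bar\varepsilon$ for $i=3,4$. With the errors
$\varepsilon_i:=\omega_i^+-\omega_i^-$, the controllers at these buses
measure $\omega_i^+$ and so produce $z_i^+$. The second run is thus a
closed-loop trajectory with admissible errors.

By~\eqref{eq:deaf}, Lemma~\ref{lem:peak} applies to the half-difference.
One of $|\omega_2^+(2\pi)|$ and $|\omega_2^-(2\pi)|$ is therefore at
least~\eqref{eq:final}. Since $\ln L\geq n/8$ for large $n$, the claim
follows.

\end{document}
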